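# Distributionally Robust Optimization with Prior Knowledge via Unbalanced Optimal Transport: A Sharp Duality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) can cope with contaminated data by combining an Unbalanced Optimal Transport (UOT) ambiguity set with prior knowledge of the clean distribution. Wang, Shen, Zavlanos and Johansson proved strong duality for such a model when one marginal is relaxed by the KL divergence, the prior knowledge is a fixed penalty, and the loss is smooth and concave. In this paper, we relax both marginals and impose the prior knowledge as a hard constraint, given by any analytic set of distributions that is closed under mixtures. We prove that strong duality holds for all such sets, all Borel losses and costs, and all model-side divergences if and only if the data-side divergence satisfies a doubling condition. The KL, $\chi^2$, Hellinger and total variation divergences satisfy it. Wasserstein and trimmed Wasserstein balls do not, and they can have a duality gap even for the quadratic cost on the line. Finally, we derive explicit duals, including a one-dimensional dual for Hellinger–Kantorovich balls.

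## 1 Introduction

Consider a decision $\theta$ that is judged by its expected loss $\mathbb E_{\xi\sim\mathbb P^*}[l(\theta,\xi)]$, where $\mathbb P^*$ is known only through a nominal distribution $\hat{\mathbb P}$. Distributionally robust optimization (DRO) replaces this expectation by its largest value over a neighborhood of $\hat{\mathbb P}$. That value is usually accessed through a dual problem. For Wasserstein neighborhoods, strong duality was developed in [2, 3, 4] and holds for measurable losses and costs [5].

When $\hat{\mathbb P}$ contains outliers, two modifications are needed. The neighborhood must allow data to be discarded, and prior knowledge about $\mathbb P^*$ must prevent the adversary from keeping the outliers. The authors of [6] combine a trimmed Wasserstein distance with a second-moment constraint. Wang, Shen, Zavlanos and Johansson [1] use Unbalanced Optimal Transport (UOT) and subtract a hand-designed penalty $h$ from the loss. Their main theorem gives strong duality for a compact sample space, a differentiable concave loss, a differentiable strongly convex cost and a positive optimal multiplier. They keep one marginal fixed and relax the other by the Kullback–Leibler (KL) divergence, a choice they attribute to the duality analysis.

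The smoothness assumptions of [1] are already known to be removable. Birrell and Ebrahimi [7] prove the same dual formula, and its $f$-divergence analogue, on Polish spaces. They allow lower semicontinuous costs that vanish on the diagonal and measurable losses bounded on one side. The authors of [8] obtain related duals from transport with conditional moment constraints, and [9] replaces their compactness assumption by repair and uniform integrability conditions. However, these results do not cover the intersection of the ball with a general set of distributions. Without transport, duality for the smallest divergence to a set is studied in [10, 11].

The main contribution of this paper is a duality theorem for the two-sided UOT distance of [12] with a general hard prior constraint, together with its converse. The loss and the cost need only be Borel, and the nominal distribution is arbitrary. The prior may consist of infinitely many constraints and needs no constraint qualification. The theorem shows that the penalty $h$ of [1] is a dual variable: optimizing over it enforces the prior exactly. The only structural assumption is a doubling condition on the data-side divergence, and we construct a duality gap for every divergence that violates it.

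Our proof is related to the use of Choquet's capacitability theorem in transport duality [13] and in Mokobodzki's theorem on analytic sets of measures (see [21]). The closest antecedent is the modulus–plan duality of Ambrosio, Di Marino and Savaré [15], from which we take the idea of a capacity on families of measures. We also use Fuglede's treatment of exceptional families [16], and we adapt the Komlós-type argument of Delbaen and Owari [17], in which the doubling condition likewise plays the decisive role.

Section 2 sets up the problem, and Section 3 states the duality results. Section 4 gives explicit duals, Section 5 shows that the assumptions are necessary, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem definition and preliminaries

Let $\Xi$ be a Polish space. We write $\mathcal M(\Xi)$ for its probability distributions and $\mathcal M_+(\Xi)$ for its finite positive measures, both with the weak topology. Fix $\hat{\mathbb P}\in\mathcal M(\Xi)$, a Borel cost $c:\Xi\times\Xi\to[0,\infty]$ and a Borel loss $l:\Xi\to\mathbb R$. The results hold for each decision $\theta$, so we omit $\theta$. We use the convention $0\cdot(\pm\infty)=0$.

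An *entropy function* is a convex lower semicontinuous $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$. Let $\varphi^\infty=\lim_{t\to\infty}\varphi(t)/t$. For a Lebesgue decomposition $\mu=x\nu+\mu^\perp$, the Csiszár divergence is
$$D_\varphi(\mu|\nu)=\int\varphi(x)\,d\nu+\varphi^\infty\mu^\perp(\Xi).$$
The conjugate $\varphi^*(s)=\sup\{st-\varphi(t):\varphi(t)<\infty\}$ is nondecreasing and lower semicontinuous on $[-\infty,\infty]$, and it is finite on $(-\infty,\varphi^\infty)$. It satisfies $\varphi^*(0)=0$ and $\varphi^*(s)\ge s$, and it tends to $\varphi^*(-\infty)=-\varphi(0)$ as $s\to-\infty$.

Given entropy functions $\varphi_1$ (model side) and $\varphi_2$ (data side), the UOT distance is
$$\mathrm{UW}(\mathbb P,\hat{\mathbb P})=\inf_{\gamma\in\mathcal M_+(\Xi\times\Xi)}\Big\{\int c\,d\gamma+D_{\varphi_1}(\gamma_1|\mathbb P)+D_{\varphi_2}(\gamma_2|\hat{\mathbb P})\Big\},\tag{1}$$
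where $\gamma_1,\gamma_2$ are the marginals of $\gamma$. Let $\iota_S$ equal $0$ on $S$ and $\infty$ elsewhere, and let $\varphi_{\rm KL}(t)=t\log t-t+1$. With $\varphi_1=\iota_{\{1\}}$, the choices $\varphi_2=\iota_{\{1\}}$, $\iota_{[0,1/(1-\varepsilon)]}$ and $\beta\varphi_{\rm KL}$ give the Wasserstein cost, its trimmed version, and the distance of [1], respectively.

Prior knowledge is a set $\mathcal G\subset\mathcal M(\Xi)$. Its *mixture hull* $\bar{\mathcal G}$ consists of all distributions $\int\mathbb P\,m(d\mathbb P)$, where $m$ is a probability measure concentrated on $\mathcal G$. The usual priors satisfy $\bar{\mathcal G}=\mathcal G$. By the Hahn–Banach theorem, this holds for every weakly closed convex set, such as one given by known marginals or by moment bounds in all directions. It also holds for countably many constraints $\mathbb E_{\mathbb P}[h_j]\le b_j$ with each $h_j$ Borel and bounded below.

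Throughout, optimization over distributions is restricted to those under which $l$ is integrable. The primal problem and the critical radius are
$$(P)=\sup_{\mathbb P\in\bar{\mathcal G}:\ \mathrm{UW}(\mathbb P,\hat{\mathbb P})\le\rho}\mathbb E_{\mathbb P}[l],\qquad \rho_0=\inf_{\mathbb P\in\bar{\mathcal G}}\mathrm{UW}(\mathbb P,\hat{\mathbb P}).\tag{2}$$

## 3 Unbalanced distributionally robust optimization with prior knowledge

### 3.1 The DRO problem

**Assumption 1.** *The set $\mathcal G$ is analytic (for example, Borel), and $\rho_0<\infty$.*

The dual variables are a number $\lambda>0$ and a universally measurable penalty $h:\Xi\to[-\infty,\infty]$. The prior enters through
$$\sigma(h)=\sup\{\mathbb E_{\mathbb P}[h]:\ \mathbb P\in\mathcal G,\ \mathbb E_{\mathbb P}[|l|+h^-]<\infty\}.$$
Let $\psi(r)=r\varphi_1(1/r)$ for $r>0$, and $\psi(0)=\varphi_1^\infty$. This is an entropy function with $\psi^\infty=\varphi_1(0)$. For $L=l-h$, define
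$$f^L_\lambda(\zeta)=\sup_{\xi:\ c(\xi,\zeta)<\infty}\big\{\lambda\psi^*(L(\xi)/\lambda)-\lambda c(\xi,\zeta)\big\}.$$
If $\varphi_1=\iota_{\{1\}}$, then $\psi^*$ is the identity and $f_\lambda^L$ is the function $f_\lambda$ of [1].

Let $\mathcal T$ be the convex set of Borel functions $g:\Xi\to(-\infty,\varphi_2^\infty]$ that are bounded below and satisfy $\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]<\infty$. If $L\le\lambda\varphi_1(0)$ everywhere, set
$$\Phi_\lambda(L)=\inf\big\{\lambda\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]:\ g\in\mathcal T,\ \lambda g\ge f^L_\lambda\big\}.$$
Otherwise set $\Phi_\lambda(L)=\infty$. Thus, when $L\le\lambda\varphi_1(0)$ and $f^L_\lambda\le\lambda\varphi_2^\infty$, we have
$$\Phi_\lambda(L)=\lambda\,\mathbb E_{\hat{\mathbb P}}\big[\varphi_2^*(f^L_\lambda/\lambda)\big].$$
Expectations involving $f_\lambda^L$ are outer expectations if it is not measurable. The dual problem is
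$$(D)=\inf_{\lambda>0,\ h}\big\{\lambda\rho+\sigma(h)+\Phi_\lambda(l-h)\big\},\tag{3}$$
taken over *dual feasible* pairs, namely those with $\sigma(h)<\infty$ and $\Phi_\lambda(l-h)<\infty$. We start with weak duality.

**Lemma 1.** *Let Assumption 1 hold and let $(\lambda,h)$ be dual feasible. For every $\mathbb Q\in\bar{\mathcal G}$ with $\mathbb E_{\mathbb Q}|l|<\infty$ and $\mathrm{UW}(\mathbb Q,\hat{\mathbb P})<\infty$,*
$$\mathbb E_{\mathbb Q}[l]-\lambda\mathrm{UW}(\mathbb Q,\hat{\mathbb P})\le\sigma(h)+\Phi_\lambda(l-h).$$
*In particular, $(P)\le(D)$.*

See Appendix 7.1 for the proof. Strong duality requires one more assumption.

**Assumption 2 (doubling).** *There is a constant $N<\infty$ such that*
$$\max\{\varphi_2(2t),\varphi_2(t/2)\}\le N(1+\varphi_2(t))\quad\text{for all }t\ge0.$$

This holds for all positive multiples of $\varphi_{\rm KL}$, $t-1-\log t$, $(t-1)^2$, $(\sqrt t-1)^2$ and $|t-1|$.

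**Theorem 1.** *Let Assumptions 1–2 hold, and let $\varphi_1$ be any entropy function. For every $\rho>\rho_0$,*
$$\sup_{\mathbb P\in\bar{\mathcal G}:\ \mathrm{UW}(\mathbb P,\hat{\mathbb P})\le\rho}\mathbb E_{\mathbb P}[l]=\inf_{\lambda>0,\ h}\big\{\lambda\rho+\sigma(h)+\Phi_\lambda(l-h)\big\},\tag{4}$$
*where both sides may be $+\infty$. At $\rho=\rho_0$, the dual value is the limit of the primal values as $\rho\downarrow\rho_0$.*

The proof is in Appendix 7.2. Theorem 3 below gives the converse.

### 3.2 The Lagrangian penalty problem

We derive Theorem 1 from its counterpart with a fixed multiplier.

**Theorem 2.** *Let Assumptions 1–2 hold. For every $\lambda>0$,*
$$\sup_{\mathbb P\in\bar{\mathcal G}}\big\{\mathbb E_{\mathbb P}[l]-\lambda\mathrm{UW}(\mathbb P,\hat{\mathbb P})\big\}=\inf_h\big\{\sigma(h)+\Phi_\lambda(l-h)\big\}.\tag{5}$$

The proof occupies Appendices 7.3 and 7.4. A minimax theorem does not apply directly, since the problem has neither compactness nor semicontinuity. Nor can we simply work modulo $\hat{\mathbb P}$-null sets, since changing $g\in\mathcal T$ at a single point can change the associated penalty everywhere. Instead, we regard the dual value as a function of the set of transport marginals that the prior permits. Doubling makes this set function a Choquet capacity, which reduces the problem to compact subsets.

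**Comparison with UOT-DRO [1].** Theorems 1 and 2 of [1] concern $\varphi_1=\iota_{\{1\}}$, $\varphi_2=\beta\varphi_{\rm KL}$ and $\mathcal G=\mathcal M(\Xi)$, with their penalized loss in the role of $l$. Corollary 1(i) recovers their dual. The endpoint $\rho=\rho_0$ is also covered in their setting, since weak compactness of the couplings makes the primal value right-continuous.

**Comparison with OT-regularized divergences [7].** With $\varphi_1=\iota_{\{1\}}$ and no prior, the adversary can move each data point separately, and the duality of [7] needs no doubling condition. A prior couples these moves. Theorem 3 shows that doubling then becomes necessary.

## 4 Explicit dual problems

In this section, Assumption 1 holds and $\rho>\rho_0$. We begin with the distance of [1].

**Corollary 1.** *Let $\varphi_1=\iota_{\{1\}}$ and $\varphi_2=\beta\varphi_{\rm KL}$ with $\beta>0$. Then*
$$(P)=\inf_{\lambda>0,\ h}\Big\{\lambda\rho+\sigma(h)+\lambda\beta\log\mathbb E_{\hat{\mathbb P}}\big[\exp\big(f_\lambda^{\,l-h}/(\lambda\beta)\big)\big]\Big\}.\tag{6}$$

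*(i) If $\mathcal G=\mathcal M(\Xi)$, one may fix $h=0$.*

*(ii) If $\hat{\mathbb P}=\frac1n\sum_{i=1}^n\delta_{\zeta_i}$, then $(P)$ is the value of the convex program*
$$\inf_{\lambda>0,\ v\in\mathbb R^n}\Big\{\lambda\rho+\sigma(h_{\lambda,v})+\lambda\beta\log\frac1n\sum_{i=1}^ne^{v_i/(\lambda\beta)}\Big\},$$
*where $h_{\lambda,v}(\xi)=l(\xi)-\min_i\{\lambda c(\xi,\zeta_i)+v_i\}$.*

Part (i) is essentially the result of [7]. Formula (6) says that the objective of [1] with any penalty $h$, shifted by $\sigma(h)$, bounds the prior-constrained risk from above, and that the infimum of these bounds is exact.

When both marginals are relaxed by the KL divergence, $\lambda$ can be eliminated. A similar elimination for pure divergences appears in [11].

**Corollary 2.** *Let $\varphi_1=\alpha\varphi_{\rm KL}$ and $\varphi_2=\beta\varphi_{\rm KL}$ with $\alpha,\beta>0$, and suppose that $\kappa:=1-\rho/(\alpha+\beta)>0$. For $h\ge l$, let*
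$$Z(h)=\mathbb E_{\zeta\sim\hat{\mathbb P}}\Big[\sup_\xi e^{-c(\xi,\zeta)/\beta}\,(h(\xi)-l(\xi))^{-\alpha/\beta}\Big].$$
*Then*
$$(P)=\inf\big\{\sigma(h)-\kappa^{1+\beta/\alpha}Z(h)^{-\beta/\alpha}:\ h\ge l,\ \sigma(h)<\infty,\ Z(h)<\infty\big\}.$$
*If $\mathcal G=\mathcal M(\Xi)$, constant functions $h\equiv\tau>\sup l$ suffice.*

For a metric $d$, the choice $\alpha=\beta=1$ and $c=-\log\cos^2\min\{d,\pi/2\}$ makes UW the squared Hellinger–Kantorovich distance [12]. Without a prior and for $0<\rho<2$, we obtain
$$(P)=\inf_{\tau>\sup l}\Bigg\{\tau-\Big(1-\frac\rho2\Big)^2\Bigg(\mathbb E_{\zeta\sim\hat{\mathbb P}}\Big[\sup_\xi\frac{\cos^2\min\{d(\xi,\zeta),\pi/2\}}{\tau-l(\xi)}\Big]\Bigg)^{-1}\Bigg\}.$$
Both corollaries are proved in Appendix 7.5.

## 5 Counterexamples

### 5.1 Necessity of doubling

Kantorovich duality for balanced transport can fail for Borel costs with infinite values [14]. The next result gives a gap for a finite continuous cost and for every non-doubling entropy function, including finite ones such as $e^{t-1}-t$.

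**Theorem 3.** *Let $\varphi_1=\iota_{\{1\}}$, and let $\varphi_2$ violate Assumption 2. There exist a closed countable set $\Xi\subset\mathbb R$, a nominal distribution $\hat{\mathbb P}$, a weakly compact convex set $\mathcal G$, a loss $l:\Xi\to\{0,1\}$ and a number $\rho_1<\infty$ such that, for $c(\xi,\zeta)=|\xi-\zeta|^2$,*
$$0\le(P)\le\tfrac14<\tfrac12\le(D)\qquad\text{for all }\rho\ge\rho_1.$$
*If $\varphi_2(2)=\infty$ or $\varphi_2(1/2)=\infty$, one can take $\rho_1=0$.*

The proof is in Appendix 7.6. Together, Theorems 1 and 3 show that, for a given $\varphi_2$, **identity (4) holds for all $\varphi_1$, all data satisfying Assumption 1 and all $\rho>\rho_0$ if and only if $\varphi_2$ is doubling.**

### 5.2 Necessity of mixtures

The hull $\bar{\mathcal G}$ in (4) cannot be replaced by $\mathcal G$, even when $\mathcal G$ is convex.

**Proposition 1.** *Let $\varphi_1=\iota_{\{1\}}$ and $\varphi_2=\beta\varphi_{\rm KL}$. Let $\mathcal G$ be analytic, convex and closed in total variation, with $\bar{\mathcal G}\ne\mathcal G$. There exist $\hat{\mathbb P}$, $c$ and a bounded $l$ such that, for every $\rho>\beta\log2$,*
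$$-\infty<\sup\{\mathbb E_{\mathbb P}[l]:\mathbb P\in\mathcal G,\ \mathrm{UW}(\mathbb P,\hat{\mathbb P})\le\rho\}<(D).$$

The purely atomic distributions on $[0,1]$ form such a set. The proof is in Appendix 7.7.

## 6 Conclusion

We proved strong duality for DRO over two-sided UOT balls intersected with general prior sets, and we identified doubling as the exact condition on the data-side divergence. The necessity result uses a hard model-side marginal. We have not classified the individual pairs $(\varphi_1,\varphi_2)$ in which $\varphi_1$ is soft and $\varphi_2$ is not doubling. The cost of evaluating $\sigma$ depends on the prior and is a separate question.

## 7 Appendix

We use five published results.

**(F1) Divergences** [12, Theorem 2.7, Remark 2.8, Lemma 2.11]. On a compact metric space,
$$D_\varphi(\mu|\nu)=\sup\Big\{\int g\,d\mu-\int k\,d\nu:\ g,k\text{ continuous},\ \varphi^*(g)\le k\Big\}.$$
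Hence $D_\varphi$ is jointly lower semicontinuous and satisfies Jensen's inequality for mixtures of pairs $(\mu,\nu)$. Moreover, $D_{\varphi_1}(\mu|\nu)=D_\psi(\nu|\mu)$.

**(F2) Analytic sets** [18, 14.4, 18.1, 21.10]. In Polish spaces, Borel images of analytic sets are analytic, and analytic sets are universally measurable. If $R\subset X\times Y$ is analytic and a probability measure $m$ is concentrated on its projection to $X$, there is a Borel map $y$ with $(x,y(x))\in R$ for $m$-almost every $x$.

**(F3) Capacitability** [18, 30.13]. Let $I\ge0$ be a monotone function on the subsets of a Polish space that is continuous along increasing sequences and finite on compact sets. Suppose that every compact $K$ with $I(K)<r$ has an open superset $O$ with $I(O)<r$. Then $I(A)=\sup\{I(K):K\subset A\text{ compact}\}$ for every analytic $A$.

**(F4) Minimax** [19]. Let $X$ be a compact convex set and $Y$ a convex set. If $F:X\times Y\to\mathbb R$ is affine and continuous in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

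**(F5) Convex combinations** [20, Lemma A1.1]. Every sequence of nonnegative random variables $X_k$ has *forward convex combinations* $\tilde X_k\in\mathrm{conv}\{X_j:j\ge k\}$ that converge almost surely in $[0,\infty]$.

Lemma 1 and Theorems 1–2 depend only on the Borel structure of $\Xi$, because the Borel sets of $\mathcal M(\Xi)$ are generated by the maps $\mathbb P\mapsto\mathbb P(B)$. Every Polish space is Borel isomorphic to a compact metric space [18, 15.6]. We therefore take $\Xi$ compact in Appendices 7.1–7.4.

The definition of the conjugate gives
$$\int g\,d\mu\le\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]+D_{\varphi_2}(\mu|\hat{\mathbb P}),\qquad g\in\mathcal T,\ \mu\in\mathcal M_+(\Xi).\tag{7}$$

### 7.1 Proof of Lemma 1

Dividing $l$ and $h$ by $\lambda$, we may take $\lambda=1$. Put $L=l-h$. Fix $g\in\mathcal T$ with $g\ge f_1^L$, and fix a plan $\gamma$ with finite value in (1) for $\mathbb Q$.

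By (7), the function $g(\zeta)+c(\xi,\zeta)$ is $\gamma$-integrable. Let $w(\xi)$ be its conditional expectation given $\xi$. Since $\psi^*(L(\xi))\le g(\zeta)+c(\xi,\zeta)$, we have $\psi^*(L)\le w$ almost everywhere for $\gamma_1$.

Write $\mathbb Q=r\gamma_1+\mathbb Q^\perp$. Then $rL\le w+\psi(r)$ almost everywhere for $\gamma_1$, and $L\le\varphi_1(0)=\psi^\infty$ everywhere. Hence $L^+$ is $\mathbb Q$-integrable. By (F1) and (7),
$$\mathbb E_{\mathbb Q}[L]\le\int w\,d\gamma_1+D_\psi(\mathbb Q|\gamma_1)\le\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]+\int c\,d\gamma+D_{\varphi_1}(\gamma_1|\mathbb Q)+D_{\varphi_2}(\gamma_2|\hat{\mathbb P}).$$

In particular, $h^-$ is $\mathbb Q$-integrable. Write $\mathbb Q=\int\mathbb P\,m(d\mathbb P)$ with $m(\mathcal G)=1$. Then $|l|+h^-$ is $\mathbb P$-integrable for $m$-almost every $\mathbb P$, so
$$\mathbb E_{\mathbb Q}[h]=\int\mathbb E_{\mathbb P}[h]\,m(d\mathbb P)\le\sigma(h).$$
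Adding the two bounds and minimizing over $g$ and $\gamma$ proves the lemma. ∎

### 7.2 Proof of Theorem 1

We use Theorem 2, which is proved independently below, and concavity in the radius, as in [5].

Let $V(r)$ be the primal value at radius $r$. The set $\bar{\mathcal G}$ and the function $\mathrm{UW}(\cdot,\hat{\mathbb P})$ are convex. Thus $V$ is concave, nondecreasing and greater than $-\infty$ on $(\rho_0,\infty)$.

If $V(\rho)=\infty$, Lemma 1 gives (4). Otherwise, concavity makes $V$ finite on $(\rho_0,\infty)$, and $V$ has a supergradient $\lambda_*\ge0$ at $\rho$. Take $\mathbb P\in\bar{\mathcal G}$ at finite distance from $\hat{\mathbb P}$. Letting $r\downarrow\mathrm{UW}(\mathbb P,\hat{\mathbb P})$ in $\mathbb E_{\mathbb P}[l]\le V(r)\le V(\rho)+\lambda_*(r-\rho)$ gives
$$\mathbb E_{\mathbb P}[l]-\lambda\mathrm{UW}(\mathbb P,\hat{\mathbb P})\le V(\rho)-\lambda_*\rho\qquad\text{for all }\lambda>\lambda_*.$$
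Theorem 2 yields $(D)\le V(\rho)+(\lambda-\lambda_*)\rho$. Letting $\lambda\downarrow\lambda_*$ and using Lemma 1 proves (4).

Finally, $(D)$ is an infimum of increasing affine functions of $\rho$. Its value at $\rho_0$ is therefore the infimum of its values at radii $\rho>\rho_0$. ∎

### 7.3 Proof of Theorem 2

Let $\mathcal X=\mathcal M_+(\Xi)\times\mathbb R$. Fix $z_0=(\mu_0,a_0)\in\mathcal X$ with $D_{\varphi_2}(\mu_0|\hat{\mathbb P})<\infty$. For $B\subset\mathcal X$, define
$$s_B(g)=\sup_{(\mu,a)\in B\cup\{z_0\}}\Big\{a-\int g\,d\mu\Big\},\qquad I(B)=\inf_{g\in\mathcal T}\big\{\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]+s_B(g)\big\}.$$
The following lemma is proved in Appendix 7.4.

**Lemma 2.** *Let Assumption 2 hold.*

*(i) If $B_k\uparrow B$, then $I(B_k)\uparrow I(B)$.*

*(ii) If $K$ is compact, then $I(K)=\max_m\{\bar a-D_{\varphi_2}(\bar\mu|\hat{\mathbb P})\}$. Here $m$ ranges over probability measures on $K\cup\{z_0\}$, and $(\bar\mu,\bar a)$ is the mean of $m$.*

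*(iii) If $B$ is analytic, then $I(B)=\sup\{I(K):K\subset B\text{ compact}\}$.*

Again take $\lambda=1$, and let $S$ be the left side of (5). By Lemma 1, it suffices to assume $S<\infty$ and to find, for each $\epsilon>0$, a penalty with dual value at most $S+\epsilon$.

By Assumption 1, there are $\mathbb Q_0\in\bar{\mathcal G}$ with $\mathbb E_{\mathbb Q_0}|l|<\infty$ and a plan $\gamma^0$ with finite value in (1) for $\mathbb Q_0$. Adding $\mathbb Q_0$ to $\mathcal G$ preserves analyticity and $\bar{\mathcal G}$, and it can only increase $\sigma$. We may therefore assume $\mathbb Q_0\in\mathcal G$.

**Step 1: a data-side potential.** When $\mathbb E_{\mathbb P}|l|<\infty$, put
$$C(\mathbb P,\gamma)=\mathbb E_{\mathbb P}[l]-\int c\,d\gamma-D_{\varphi_1}(\gamma_1|\mathbb P).$$
By (F1), this function is Borel. Define
$$A_k=\{(\gamma_2,a)\in\mathcal X:\ a\le C(\mathbb P,\gamma)\text{ for some }\gamma\text{ and some }\mathbb P\in\mathcal G\text{ with }\mathbb E_{\mathbb P}|l|\le k\}.$$
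By (F2), each $A_k$ is analytic. Let $A=\bigcup_kA_k$ and $z_0=(\gamma^0_2,C(\mathbb Q_0,\gamma^0))$.

Take $k\ge\mathbb E_{\mathbb Q_0}|l|$, a compact set $K\subset A_k$, and a probability measure $m$ on $K\cup\{z_0\}$. By (F2), for $m$-almost every $z$ we can measurably select a pair $(\mathbb P_z,\gamma^z)$ witnessing $z\in A_k$. Set
$$\mathbb Q=\int\mathbb P_z\,m(dz)\in\bar{\mathcal G},\qquad\gamma=\int\gamma^z\,m(dz).$$
Then $\mathbb E_{\mathbb Q}|l|\le k$, and $\gamma_2=\bar\mu$ is finite. Jensen's inequality gives $\bar a\le C(\mathbb Q,\gamma)$, so
$$\bar a-D_{\varphi_2}(\bar\mu|\hat{\mathbb P})\le\mathbb E_{\mathbb Q}[l]-\mathrm{UW}(\mathbb Q,\hat{\mathbb P})\le S.$$
Parts (ii), (iii) and (i) of Lemma 2 successively give $I(K)\le S$, $I(A_k)\le S$ and $I(A)\le S$. Choose $g\in\mathcal T$ with
$$\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]+s_A(g)\le S+\epsilon,\tag{8}$$
and define
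$$u(\xi)=\sup_\zeta\{-c(\xi,\zeta)-g(\zeta)\},\qquad h=l+\varphi_1^*(u).$$
The function $u$ is bounded above. Its strict superlevel sets are projections of Borel sets, so $u$ and $h$ are universally measurable.

**Step 2: $\Phi_1(l-h)\le\mathbb E_{\hat{\mathbb P}}[\varphi_2^*(g)]$.** We first show $u\le\varphi_1^\infty$. Suppose that $\varphi_1^\infty$ and $c(\xi,\zeta)+g(\zeta)$ are finite. Since $\varphi_1(t+r)\le\varphi_1(t)+r\varphi_1^\infty$, adding $\tau\delta_{(\xi,\zeta)}$ to $\gamma^0$ increases its first divergence by at most $\tau\varphi_1^\infty$. Hence, for all $\tau>0$,
$$s_A(g)\ge a_0-\int g\,d\mu_0-\tau\big(c(\xi,\zeta)+g(\zeta)+\varphi_1^\infty\big).$$
The integral is finite by (7), and $s_A(g)<\infty$ by (8). Letting $\tau\to\infty$ proves the claim.

Now $L=l-h=-\varphi_1^*(u)$ satisfies $L\le\varphi_1(0)$. Where $u$ is finite, the inequality $\varphi_1^*(u)\ge u/r-\varphi_1(1/r)$ gives $rL-\psi(r)\le-u$ for $r>0$. The same bound holds for $r=0$, because $u\le\varphi_1^\infty=\psi(0)$. Thus
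$$\psi^*(L(\xi))\le-u(\xi)\le c(\xi,\zeta)+g(\zeta)$$
whenever the right side is finite. This shows $f_1^L\le g$, as required.

**Step 3: $\sigma(h)\le s_A(g)$.** Let $\mathbb P\in\mathcal G$ satisfy $\mathbb E_{\mathbb P}[|l|+h^-]<\infty$. For $n\ge1$, set
$$H_n(\xi)=\sup_{0\le t\le n}\{tu(\xi)-\varphi_1(t)\}=\sup_{\zeta,\ 0\le t\le n}\big\{-t\big(c(\xi,\zeta)+g(\zeta)\big)-\varphi_1(t)\big\}.$$
Where $u\le0$, values $t>1$ do not improve on $t=1$, so $H_n=\varphi_1^*(u)$. Where $u>0$, we have $0\le H_n\le nu$. Hence $H_n$ is $\mathbb P$-integrable, and $H_n\uparrow\varphi_1^*(u)$.

Apply (F2) with a Borel version of $H_n$. This gives Borel maps $\zeta(\xi)$ and $t(\xi)\in[0,n]$ that attain the last supremum within $1/n$, $\mathbb P$-almost surely. Let $\gamma$ be the image of the finite measure $t\mathbb P$ under $\xi\mapsto(\xi,\zeta(\xi))$. Then $\gamma_1=t\mathbb P$, and
$$\int c\,d\gamma+\int g\,d\gamma_2+D_{\varphi_1}(\gamma_1|\mathbb P)\le-\mathbb E_{\mathbb P}[H_n]+\tfrac1n.$$
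Each term on the left is bounded below, so all three are finite. Therefore $(\gamma_2,C(\mathbb P,\gamma))\in A$, and
$$s_A(g)\ge\mathbb E_{\mathbb P}[l+H_n]-\tfrac1n.$$
Monotone convergence gives $\mathbb E_{\mathbb P}[h]\le s_A(g)$.

Steps 2 and 3 together with (8) yield $\sigma(h)+\Phi_1(l-h)\le S+\epsilon$. ∎

### 7.4 Proof of Lemma 2

Write $\varphi=\varphi_2$, $\mathbb E=\mathbb E_{\hat{\mathbb P}}$ and $D(\mu)=D_\varphi(\mu|\hat{\mathbb P})$. Iterating Assumption 2 gives positive integers $N_j$ with
$$\varphi(2^{\pm j}t)\le N_j(1+\varphi(t)),\qquad j\ge1.\tag{9}$$

**Proof of (i).** Since $I$ is monotone, it suffices to show $I(B)\le I_\infty:=\lim_kI(B_k)$ when $I_\infty<\infty$. By (7), $I_\infty\ge a_0-D(\mu_0)>-\infty$.

Let $J_k(g)=\mathbb E[\varphi^*(g)]+s_{B_k}(g)$. Call a sequence $(g_k)$ in $\mathcal T$ *good* if every $J_k(g_k)$ is finite and $\limsup_kJ_k(g_k)\le I_\infty$. Good sequences exist. Since $J_k$ is convex and nondecreasing in $k$, subsequences and forward convex combinations of a good sequence are good.

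*Step 1: integrability.* Let $(g_k)$ be any good sequence, and let $x$ be the density of the absolutely continuous part of $\mu_0$. The functions $\Gamma_k=\varphi^*(g_k)-xg_k+\varphi(x)$ are almost surely nonnegative. Since $g_k\le\varphi^\infty$,
$$\mathbb E[\Gamma_k]\le J_k(g_k)-a_0+D(\mu_0),$$
so they are bounded in $L^1$. For $b>0$, the inequality $bxg_k\le\varphi^*(g_k)+\varphi(bx)$ implies
$$(b-1)\varphi^*(g_k)\le b\Gamma_k+\varphi(bx).$$
By (9), $\varphi(bx)$ is integrable for $b=2^{\pm j}$. Taking $b=2$ gives
$$C_0:=\sup_k\mathbb E[\varphi^*(g_k^+)]<\infty.$$
Taking $b=2^{-j}$ gives $\frac12\varphi^*(g_k)^-\le2^{-j}\Gamma_k+\varphi(2^{-j}x)$ for every $j$. Hence the negative parts $\varphi^*(g_k)^-$ are uniformly integrable.

*Step 2: convergence.* Because $g_k^+\le\varphi^*(g_k^+)$, the positive parts are bounded in $L^1$. Apply (F5) twice to the pairs $(g_k^+,g_k^-)$, once for each coordinate. By Fatou's lemma, the limit of the first coordinate is almost surely finite. Taking differences, we may assume that $g_k$ converges almost surely in $[-\infty,\infty)$.

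*Step 3: domination.* Following the idea of [17], we pass to forward convex combinations such that
$$g_k\le4W\text{ everywhere, for some nonnegative }W\in\mathcal T.\tag{10}$$
If $\varphi^\infty<\infty$, take $W=\varphi^\infty/4$. Suppose therefore that $\varphi^\infty=\infty$, so that $\varphi^*$ is finite on $\mathbb R$.

Let $Y=(\limsup_kg_k)^+$. Fatou's lemma gives $\mathbb E[\varphi^*(Y)]\le C_0$. No point lies in infinitely many of the sets $U_k=\{g_k>Y+1\}$, so $\hat{\mathbb P}(\bigcup_{j\ge k}U_j)\to0$. Keeping $Y$ fixed, pass to a subsequence for which the sets $R_k=\bigcup_{j>k}U_j$ satisfy
$$\mathbb E[\varphi^*(g_k^+)\mathbf 1_{R_k}]\le2^{-k}.$$
Define
$$W_1=\max\Big\{Y+1,\ \sup_kg_k^+\mathbf 1_{R_k}\Big\},\qquad Y_k=g_k\mathbf 1_{U_k\setminus R_k}.$$
Then $g_k\le W_1+Y_k$ everywhere, and the nonnegative functions $Y_k$ are carried by disjoint sets. Convexity and the inequality $\varphi^*(\sup_ky_k)\le\sum_k\varphi^*(y_k)$, valid for $y_k\ge0$, give $\mathbb E[\varphi^*(W_1/2)]<\infty$.

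For $s,t\ge0$, (9) yields
$$2^j\big(st-N_j\varphi(t)\big)\le2^jts-\varphi(2^jt)+N_j\le\varphi^*(s)+N_j.$$
Maximizing over $t$ gives
$$N_j\varphi^*(s/N_j)\le2^{-j}\big(\varphi^*(s)+N_j\big).\tag{11}$$
Choose a set $\Lambda_j$ of $N_j$ indices $k\ge j$ with $\hat{\mathbb P}(U_k)\le1/N_j$, and let $Z_j=N_j^{-1}\sum_{k\in\Lambda_j}Y_k$. By disjointness and (11),
$$\mathbb E[\varphi^*(Z_j)]=\sum_{k\in\Lambda_j}\mathbb E[\varphi^*(Y_k/N_j)\mathbf 1_{U_k}]\le2^{-j}(C_0+1).$$
Thus $W_2=\sup_jZ_j$ satisfies $\mathbb E[\varphi^*(W_2)]<\infty$. The averages $N_j^{-1}\sum_{k\in\Lambda_j}g_k$ are good and converge almost surely. They satisfy (10) with $W=(W_1+W_2)/4$, which belongs to $\mathcal T$ by convexity.

*Step 4: passage to the limit.* Denote the resulting sequence again by $(g_k)$. By Step 1, we may pass to a subsequence along which $\mathbb E[\varphi^*(g_k)]\to e_\infty\in\mathbb R$. Then $\limsup_ks_{B_k}(g_k)\le I_\infty-e_\infty$.

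Define $g=\limsup_kg_k$ at every point. Lower semicontinuity of $\varphi^*$, together with Fatou's lemma for uniformly integrable negative parts, gives $\mathbb E[\varphi^*(g)]\le e_\infty$. For $M\ge0$, let
$$g^M=\max\{g,\ W-M\}\in\mathcal T.$$
Take $(\mu,a)\in B\cup\{z_0\}$. If $\int W\,d\mu=\infty$, then $\int g^Md\mu=\infty$. Otherwise, (10) permits the reverse Fatou lemma. Since $(\mu,a)\in B_k\cup\{z_0\}$ for large $k$, we obtain
$$\int g^Md\mu\ge\int g\,d\mu\ge\limsup_k\int g_k\,d\mu\ge a-(I_\infty-e_\infty).$$
The two cases show that $s_B(g^M)\le I_\infty-e_\infty$.

Since $W$ is almost surely finite, $\varphi^*(g^M)\downarrow\varphi^*(g)$ almost surely as $M\to\infty$. Monotone convergence gives
$$I(B)\le\mathbb E[\varphi^*(g)]+I_\infty-e_\infty\le I_\infty.$$

**Proof of (ii).** Let $\mathcal T_c\subset\mathcal T$ be the convex set of real continuous $g$ for which $\varphi^*(g)$ is bounded above. Put
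$$F(m,g)=\mathbb E[\varphi^*(g)]+\bar a-\int g\,d\bar\mu.$$
By (F1) and (7), the infimum of $F(m,\cdot)$ equals $\bar a-D(\bar\mu)$, whether it is taken over $\mathcal T_c$ or over $\mathcal T$. Therefore
$$\sup_m\{\bar a-D(\bar\mu)\}\le I(K)\le\inf_{g\in\mathcal T_c}\max_mF(m,g)=\max_m\{\bar a-D(\bar\mu)\},\tag{12}$$
where the equality follows from (F4).

**Proof of (iii).** By (ii), $I$ is finite on compact sets, including $\emptyset$. Let $K$ be compact with $I(K)<r$. By (12), there are $g\in\mathcal T_c$ and $r'<r$ such that $\mathbb E[\varphi^*(g)]+s_K(g)<r'$. The open set
$$O=\Big\{(\mu,a):\ \mathbb E[\varphi^*(g)]+a-\int g\,d\mu<r'\Big\}$$
contains $K\cup\{z_0\}$ and satisfies $I(O)\le r'$. Together with (i), this allows us to apply (F3) to $I-I(\emptyset)$. ∎

### 7.5 Proofs of Corollaries 1 and 2

In both corollaries, $\varphi_2^*(s)=\beta(e^{s/\beta}-1)$. The functional $\sigma$ is monotone and satisfies $\sigma(h+\eta)=\sigma(h)+\eta$ for $\eta\in\mathbb R$. If $\mathcal G=\mathcal M(\Xi)$, then $\sigma(h)=\sup h$. In that case, replacing $h$ by the constant $\sup h$ does not increase the dual objective.

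**Corollary 1.** Let $T=\mathbb E_{\hat{\mathbb P}}[\exp(f_\lambda^{l-h}/(\lambda\beta))]$. The dual objective at $(\lambda,h+\eta)$ is
$$\lambda\rho+\sigma(h)+\eta+\lambda\beta\big(e^{-\eta/(\lambda\beta)}T-1\big).$$
Minimizing over $\eta$ gives (6). Constants cancel in (6), which proves (i).

For (ii), the inequalities $f_\lambda^{l-h}(\zeta_i)\le v_i$ hold for all $i$ if and only if $h\ge h_{\lambda,v}$. Monotonicity of $\sigma$ now gives the formula. The function $h_{\lambda,v}(\xi)$ is convex in $(\lambda,v)$, and integrability of $|l|+h_{\lambda,v}^-$ does not depend on $(\lambda,v)$. Hence $\sigma(h_{\lambda,v})$ is convex. The last term is a perspective of log-sum-exp and is also convex. ∎

**Corollary 2.** Here $\varphi_1(0)=\alpha$ and $\psi^*(y)=\alpha\log(\alpha/(\alpha-y))$ for $y\le\alpha$. Write the penalty in (3) as $h-\lambda\alpha$. The condition $L\le\lambda\varphi_1(0)$ becomes $h\ge l$. With $x=\lambda\alpha$, the dual objective is
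$$\sigma(h)-\frac{\alpha+\beta}{\alpha}\kappa x+\frac\beta\alpha x^{1+\alpha/\beta}Z(h).$$
By Lemma 1, this is bounded below in $x$, so $Z(h)>0$. The minimum is attained at $x=(\kappa/Z(h))^{\beta/\alpha}$ and equals $\sigma(h)-\kappa x$, as claimed.

Without a prior, constants $\tau\ge\sup l$ suffice. Increasing $\tau$ by $\epsilon$ increases the objective by at most $\epsilon$, so we may require $\tau>\sup l$. ∎

### 7.6 Proof of Theorem 3

Write $\varphi=\varphi_2$. Since doubling fails, there are $t_n>0$ and $t_n'\in\{2t_n,t_n/2\}$ with
$$\varphi(t_n')>4^n(1+\varphi(t_n)),\qquad n\ge1.$$
If $\varphi(2)$ or $\varphi(1/2)$ is infinite, choose $t_n=1$ for all $n$. Otherwise, $\varphi$ is finite on $[1/2,2]$.

The ratios $t_n/(1+\varphi(t_n))$ are bounded. This is clear if $\varphi^\infty>0$. If $\varphi^\infty=0$, then $\varphi$ vanishes on $[1,\infty)$, which forces $t_n<2$. We can therefore choose $\delta>0$ so small that $p_n=\delta2^{-n}/(1+\varphi(t_n))$ satisfies
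$$\sum_np_n\le\tfrac16,\qquad\sum_np_nt_n\le\tfrac16,\qquad\sum_np_n\varphi(t_n)<\infty,\qquad p_n\varphi(t_n')\to\infty.$$

**Construction.** Let $\Xi=\{0\}\cup\{1/k:k\ge1\}\cup\{x_n:n\ge1\}$, with $1<x_1<x_2<\cdots$. Space the points $x_n$ so that the distance $d_n$ from $x_n$ to the rest of $\Xi$ satisfies $d_n^2p_nt_n\ge n$.

Let $\hat{\mathbb P}(x_n)=p_n$ and $\mathbb P_0(x_n)=p_nt_n$, and place the remaining mass of each distribution at $0$. Then $\mathbb P_0(0)/\hat{\mathbb P}(0)\in[5/6,6/5]$. In the case $t_n\equiv1$, the two distributions coincide. Hence $\rho_1:=D_\varphi(\mathbb P_0|\hat{\mathbb P})$ is always finite, and it is zero in that case.

Set $l=\mathbf 1_{(0,1]}$ and $q_n(\mathbb P)=\mathbb P(\{1,1/2,\dots,1/n\})$, and define
$$\mathcal G=\big\{\mathbb P:\ \mathbb P(x_n)=p_n\big(t_n+4q_n(\mathbb P)(t_n'-t_n)\big)\text{ for all }n\big\}.$$
Each constraint is affine and involves finitely many isolated points, so $\mathcal G$ is convex and weakly closed. It is tight because $\mathbb P(x_n)\le5p_nt_n$, and hence it is weakly compact. Since $\mathbb P_0\in\mathcal G$ and $\mathrm{UW}(\mathbb P_0,\hat{\mathbb P})\le\rho_1$, we have $(P)\ge0$ for $\rho\ge\rho_1$.

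**Primal value.** Suppose that $\mathbb P\in\mathcal G$ has $\mathbb E_{\mathbb P}[l]=\lim_nq_n(\mathbb P)>1/4$. Let $\gamma_1=\mathbb P$ and $\int c\,d\gamma<\infty$. Then
$$|\gamma_2(x_n)-\mathbb P(x_n)|\le d_n^{-2}\int c\,d\gamma=o(p_nt_n).$$
Since $|t_n'-t_n|\ge t_n/2$, we can write
$$\gamma_2(x_n)/p_n=t_n+b_n(t_n'-t_n),\qquad b_n=4q_n(\mathbb P)+o(1).$$
For large $n$ we have $b_n\ge1$. Convexity and $\varphi(t_n')>\varphi(t_n)$ then give $\varphi(\gamma_2(x_n)/p_n)\ge\varphi(t_n')$. Therefore $D_\varphi(\gamma_2|\hat{\mathbb P})=\infty$, and so $\mathrm{UW}(\mathbb P,\hat{\mathbb P})=\infty$. This proves $(P)\le1/4$.

**Dual value.** Let $(\lambda,h)$ be dual feasible, and take $g\in\mathcal T$ with $\lambda g\ge f_\lambda^{l-h}$. Then
$$h(\xi)\ge l(\xi)-\lambda|\xi-\zeta|^2-\lambda g(\zeta)\qquad\text{for all }\xi,\zeta.\tag{13}$$
By (7), $g$ is $\mathbb P_0$-integrable.

For $k\ge1$, let $\mathbb P_k$ put mass $1/2$ at $1/k$. Let it put mass $p_nt_n$ at $x_n$ for $n<k$, mass $p_n(2t_n'-t_n)\in\{0,3p_nt_n\}$ at $x_n$ for $n\ge k$, and the remaining mass at $0$. Then $\mathbb P_k\in\mathcal G$.

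Obtain $\mu_k$ from $\mathbb P_k$ by moving the atom at $1/k$ to $0$. Applying (13) along this transport gives
$$\sigma(h)\ge\mathbb E_{\mathbb P_k}[h]\ge\frac12-\frac{\lambda}{2k^2}-\lambda\int g\,d\mu_k.$$
We have $\mu_k\le3\mathbb P_0$, and $\mu_k\to\mathbb P_0$ pointwise. Dominated convergence and (7) yield
$$\sigma(h)\ge\tfrac12-\lambda\mathbb E_{\mathbb P_0}[g]\ge\tfrac12-\lambda\mathbb E_{\hat{\mathbb P}}[\varphi^*(g)]-\lambda\rho_1.$$
Optimizing over $g$ gives $\lambda\rho+\sigma(h)+\Phi_\lambda(l-h)\ge1/2$ for all $\rho\ge\rho_1$. ∎

### 7.7 Proof of Proposition 1

Choose $\mathbb Q\in\bar{\mathcal G}\setminus\mathcal G$ and $\mathbb P_0\in\mathcal G$, and set $\hat{\mathbb P}=(\mathbb Q+\mathbb P_0)/2$. Let $c$ be zero on the diagonal and infinite elsewhere. Then $\mathrm{UW}(\mathbb P,\hat{\mathbb P})=\beta D_{\rm KL}(\mathbb P\|\hat{\mathbb P})$, which is at most $\beta\log2$ at both $\mathbb Q$ and $\mathbb P_0$.

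The densities of the members of $\mathcal G$ that are absolutely continuous with respect to $\hat{\mathbb P}$ form a nonempty closed convex subset of $L^1(\hat{\mathbb P})$. This subset does not contain $d\mathbb Q/d\hat{\mathbb P}$. The Hahn–Banach theorem therefore provides a bounded Borel $l$ with
$$\sup\{\mathbb E_{\mathbb P}[l]:\mathbb P\in\mathcal G,\ \mathbb P\ll\hat{\mathbb P}\}<\mathbb E_{\mathbb Q}[l].$$
The ball contains $\mathbb P_0$, and all its members are absolutely continuous with respect to $\hat{\mathbb P}$. Lemma 1 gives $\mathbb E_{\mathbb Q}[l]\le(D)$, which proves the claim. ∎
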